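# Out-of-Sample Certificates for Stochastic Dynamic Optimization with Hidden Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study risk-constrained dynamic optimization driven by a single trajectory of an unknown Hidden Markov Model (HMM). We assume a known bound on the number of hidden states, and emissions that are finite-valued or Gaussian with bounded parameters. We assume no mixing, identifiability or separation. We consider convex problems with bounded stage functions and a strictly safe decision, and robustify them over a likelihood-based ambiguity set of explicit radius. With probability $1-\delta$, at all dates simultaneously, the resulting plans satisfy the true risk constraints, and the robust value is a lower bound on their true conditional expected reward. Over $N$ dates, the expected total gap between this certificate and the optimum for the true model is $\sqrt N$ times a power of $\log(N/\delta)$. This order is optimal up to the logarithmic factor. The proof rests on a structural theorem: along a typical path, the filters of all suitably regularized HMMs of a given size lie close to one linear space of polylogarithmic dimension. We also show that certification, unlike prediction, can require exponentially many observations in the number of states. The results are statistical, and we make no claim about computing time.

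**Keywords** Stochastic programming · Distributionally robust dynamic optimization · Hidden Markov models · Risk constraints · Out-of-sample guarantees

## 1 Introduction

A decision maker who fits a model to a time series, and then optimizes against it, wants to know whether the reported value and the risk limits will hold for the process that generated the data. Silva, Valladão and Homem-de-Mello [19] address this question for regime-switching data. They fit an HMM, place a total variation ball around each row of its transition matrix, and solve a distributionally robust optimization (DRO) problem with CV@R constraints in a rolling horizon scheme. They select the radius by validation, noting that the available formulas require independent observations. Their recursion also treats the current state as known. Their certificate of performance is therefore empirical.

Our goal is a mathematical certificate. It should use only the observations, hold at every date of the rolling horizon, and cost almost as little as in a regular parametric model. It should also require no mixing or identifiability condition, since regimes are often persistent and their number is rarely known.

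A valid ambiguity set is easy to obtain: keep all models whose likelihood is close to the maximum. The difficulty is to show that this set is small. Its members have predicted the past well, but the decision depends on what they predict next. An HMM can imitate the true process until some pattern appears and then change its behavior, and no valid method can rule it out in advance. If a new model of this kind became active at most dates, no useful certificate would exist. We prove that this cannot happen.

Guarantees for DRO with dependent data have mostly concerned observed Markov chains; see [7, 13, 16]. For hidden chains, likelihood methods have been analyzed under forgetting conditions [12], or under conditions that allow the hidden states to be recovered from observations [14, 23]. The closest results without such conditions concern point prediction. Improving on [17], Han, Jiang and Wu [9] obtain the optimal Kullback–Leibler risk, of order $(\log n)/n$, for stationary HMMs of fixed size. Markov's inequality turns their bound into a confidence ball for one date, with radius of order $\sqrt{(\log n)/(n\delta)}$. These failure probabilities cannot be summed over all dates while the radii shrink. Section 5 shows that certification at all dates is in fact a harder problem. Dowson, Morton and Pagnoncelli [6] treat the computational side of hidden states when the model is known.

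Our approach is to linearize the whole class of filters. Spectral filtering [10] does this for symmetric linear systems, but HMM filters are nonlinear and need not forget their initial condition [11]. We argue by induction on the number of independent copies of the posterior chain that can avoid one another. This point of view comes from the decomposition of inhomogeneous Markov chains into jets [3, 20]. We also adapt the random restriction method for branching programs [5, 21]. Likelihood confidence sets [14, 24], barycentric spanners [2] and the determinant argument of Section 4 [1] are standard tools.

The paper makes three contributions.

(i) We prove that the filters of a finite family of positive HMMs, evaluated along one path of any finite-state HMM, have polylogarithmic approximate dimension (Theorem 5). We deduce that the squared predictive widths of likelihood sets have a polylogarithmic expected sum (Theorem 4).

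(ii) For correctly specified finite or bounded Gaussian emissions, and bounded convex problems with a safe decision, we obtain certificates valid at all dates. Their total cost is $\sqrt N$ up to logarithms (Theorem 3).

(iii) For binary data, we show that $\sqrt N$ is necessary, and so is an exponential dependence on the number of states (Proposition 10).

## 2 A certified prescriptive framework

### 2.1 Predictive method: likelihood sets of Hidden Markov Models

A model $\theta=(\pi,P,q_1,\dots,q_M)$ consists of the initial law $\pi$ and transition matrix $P$ of a hidden chain $\{K_t\}_{t\ge0}$ on $M$ states, together with emission densities on a space $\mathcal Y$. Given the chain, the observations $\xi_t$, $t\geq1$, are independent with densities $q_{K_t}$.

**Assumption 1.** *The data are generated by some $\theta^*\in\Theta$. The class $\Theta$ allows every $\pi$ and $P$, and one of the following emission families:*

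*(G) Gaussian densities on $\mathbb R^m$ with mean of norm at most $B$ and covariance eigenvalues in $[1/B,B]$;*

*(F) all distributions on a finite set.*

Thus $M$ is only an upper bound on the number of states. The true chain may be reducible, periodic or arbitrarily slow, and different states may have the same emission. We regard $\Theta$ as a compact convex subset of $\mathbb R^d$ with the maximum norm. Outside Section 3, constants denoted by $C$ or $c$ depend only on $M$ and the emission family.

Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $A_\theta(y)_{jk}=P_{jk}q_k(y)$. The likelihood, the filter and the predictive density are
$$p_\theta(\xi_{[t]})=\pi A_\theta(\xi_1)\cdots A_\theta(\xi_t)\mathbf 1,\qquad \rho_t^\theta=\frac{\pi A_\theta(\xi_1)\cdots A_\theta(\xi_t)}{p_\theta(\xi_{[t]})},\qquad p_\theta(y\,|\,\xi_{[t]})=\rho_t^\theta A_\theta(y)\mathbf 1 .$$
If the likelihood vanishes, we take $q_1$ as the predictive density. We abbreviate $p_{\theta^*}$ to $p_*$ and put $\hat p_t=\max_\theta p_\theta$ on $\mathcal Y^t$. Section 4.1 gives a constant $C_0\geq1$ such that
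$$\int\hat p_t\le C_0(t+1)^d. \tag{1}$$
For $\delta\in(0,1)$, the set of plausible models at date $t$ is
$$\mathcal C_t=\{\theta: p_\theta(\xi_{[t]})\ge e^{-\beta_t}\hat p_t(\xi_{[t]})\},\qquad \beta_t=\log\frac{C_0(t+1)^d(t+2)^2}{\delta}. \tag{2}$$

### 2.2 Prescriptive method: a distributionally robust dynamic model

As in [19], risk is controlled by the CV@R acceptability functional at a level $\alpha\in(0,1]$,
$$\phi_p[W]=\max_z\{z-\alpha^{-1}\mathbb E_p(z-W)_+\}.$$
At date $t$ we plan the stages $s=t,\dots,t+T-1$. The ambiguity set for the next observation at stage $s$ is
$$\mathcal P_{t,s}=\{p_\theta(\cdot\,|\,\xi_{[s]}):\theta\in\mathcal C_t\}.$$
With $Q_{t,t+T}=0$, the model is
$$\begin{aligned}Q_{t,s}(x_{s-1},\xi_{[s]})=\max_{x_s\in\mathcal X_s(x_{s-1},\xi_s)}\ & f_s(x_s,\xi_s)+\inf_{p\in\mathcal P_{t,s}}\mathbb E_p\,Q_{t,s+1}(x_s,\xi_{[s+1]})\\ \text{s.t. }\ &\phi_p[g_s(x_s,\xi_{s+1})]\ge0\quad\forall p\in\mathcal P_{t,s}.\end{aligned}\tag{3}$$
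This nested form is time consistent within each plan, and its decisions depend only on observations.

**Assumption 2.** *The decisions at each stage lie in a compact convex set, and $\mathcal X_s(\cdot,y)$ has a closed convex graph. The functions $f_s(\cdot,y)$ and $g_s(\cdot,y)$ are continuous and concave, with values in $[-1,1]$. There is $\kappa\in(0,1]$ such that every set $\mathcal X_s(x_{s-1},y)$ contains a decision $x^\circ$ with $g_s(x^\circ,\cdot)\ge\kappa$.*

The last condition is a strict form of relatively complete recourse. In asset allocation, $x^\circ$ corresponds to selling all risky assets, although unbounded returns must be truncated to meet the bound on $f_s$ and $g_s$. We assume measurable problem data and omit the routine measurable selection arguments.

### 2.3 Guarantees

Let $Q_t=Q_{t,t}$, and let $J_t$ be the true expected reward of the optimal plan in (3), conditionally on $\xi_{[t]}$. Let $Q^*_{t,s}$ solve (3) with $\mathcal P_{t,s}=\{p_*(\cdot\,|\,\xi_{[s]})\}$. Then $Q_t^*=Q^*_{t,t}$ is the optimum for a decision maker who knows $\theta^*$ but not the hidden states. Define
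$$\mathrm{Gap}_t=\sup_{x_{t-1}}(Q^*_t-Q_t)_+ .$$

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for every $\theta^*\in\Theta$.*

*(i) With probability at least $1-\delta$, for all dates $t$ and all $x_{t-1}$, the plan satisfies the risk constraints under the true predictive laws, and $Q_t\le J_t\le Q_t^*$.*

*(ii) For every $N\geq1$,*
$$\mathbb E\sum_{t=1}^N\mathrm{Gap}_t\le\frac{CT^2}{\alpha\kappa}\sqrt{N+T}\,\log^c\frac{N+T}{\delta}.$$

*(iii) If the data are stationary, then for every $t\ge1$,*
$$\mathbb E\,\mathrm{Gap}_t\le \frac{CT^2}{\alpha\kappa\sqrt t}\,\log^c\frac{t+T}{\delta}.$$

The theorem remains true if $\mathcal P_{t,s}$ is enlarged to the smallest total variation ball that contains it and is centered at the prediction of a maximum likelihood estimate. This gives a data-driven formula for a robustness radius, with the ball placed on the predictive law instead of the transition matrix.

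The statistical content of Theorem 3 is a bound on the width of likelihood sets. For $b\ge1$, put
$$\mathcal D_t(b)=\{\theta:p_\theta(\xi_{[t]})\ge e^{-b}p_*(\xi_{[t]})\},\qquad w_t(b)=\int\sup_{\theta\in\mathcal D_t(b)}\big|p_\theta(y|\xi_{[t]})-p_*(y|\xi_{[t]})\big|\,dy .$$

**Theorem 4.** *Under Assumption 1, for all $n\ge2$ and $b\ge1$,*
$$\mathbb E\sum_{t<n}w_t(b)^2\le C(b+\log n)^c.$$
*If the data are stationary, then also $\mathbb E\,w_n(b)^2\le C(b+\log n)^c/n$.*

## 3 Methodology: the dimension of the filters

In this section the data come from any HMM with at most $M$ states and arbitrary emissions. That model need not belong to the family whose filters we study. Constants depend only on $M$ and $d$.

**Theorem 5.** *There are constants $c$ and $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, $n\le e^\Lambda$, and let $\Theta\subset\mathbb R^d$ have at most $e^\Lambda$ points. Let $\pi_\theta\in\mathbb R^M$ and $A_\theta(y)\in\mathbb R^{M\times M}$ have positive entries whose logarithms are affine in $\theta$ and lie in $[-\Lambda,\Lambda]$.*

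*Then, with probability at least $1-e^{-\Lambda}$, there is a linear space $\mathcal E\subset\mathbb R^\Theta$ of dimension at most $\Lambda^c$ such that each of the functions*
$$\theta\mapsto\rho_t^\theta(k),\qquad\theta\mapsto\rho_t^\theta A_\theta(y)\mathbf 1\qquad(t\le n,\ k\le M,\ y\in\mathcal Y)$$
*is within $e^{-\Lambda}$ of $\mathcal E$ in the maximum norm.*

For a time interval $I=(s,t]$, define
$$Z_I(\theta)=A_\theta(\xi_{s+1})\cdots A_\theta(\xi_t),\qquad F_I(\theta)=\Big(\log\frac{Z_I(\theta)(j,k)}{Z_I(\theta)(1,1)}\Big)_{j,k}.$$
The row index affects only the first factor and the column index only the last, so the entries of $F_I$ are at most $4\Lambda$ in absolute value. We shall approximate these entries by piecewise polynomials in $\theta$.

### 3.1 Polynomial approximations

A quantity is *moderate* if it is at most $\Lambda^{O(1)}$, and *negligible* if it is at most $e^{-\Omega(\Lambda^2)}$. A family of functions is *nearly polynomial* on a set if each member is within a negligible error of a polynomial of moderate degree, with bounds uniform over the family.

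A family is *tame* if its domain splits into moderately many cells, on each of which it is nearly polynomial. We call a family of intervals tame if the entries of their matrices $F_I$ form a tame family. The operations below will be nested only $O(M)$ times, so all implied constants remain bounded.

**Lemma 6.** *(a) Suppose a tame family is bounded by a moderate number, and $1/\eta$ is moderate. Then its cells can be refined into moderately many cells on which every member oscillates by at most $\eta$.*

*(b) Let $\varphi_1,\dots,\varphi_p$ be nearly polynomial on a cell, with $|\varphi_i-z_i^\circ|\le r_i/2$, where $z^\circ$ is real and the $1/r_i$ are moderate. Let $\Psi$ be holomorphic and bounded by $e^{O(\Lambda)}$ on the polydisc $\{|z_i-z_i^\circ|<r_i\}$, and real at real points. Then $\Psi(\varphi_1,\dots,\varphi_p)$ is nearly polynomial, with bounds independent of $p$.*

*(c) Concatenations of moderately many intervals from a tame family form a tame family.*

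*Proof.* (a) On a cell, the approximating polynomials span a space of moderate dimension $R$. Choose $R$ of them whose determinant is at least half the supremum. By Cramer's rule, every other one is a combination of these with coefficients in $[-2,2]$. Cut the range of each of the $R$ polynomials into intervals of length at most $\eta/(4R)$, using thresholds not attained on $\Theta$. Warren's theorem [22] states that $L\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(4eDL/d)^d$ sign vectors without zeros. Hence the number of new cells is moderate.

(b) Apply Cauchy's estimates along complex lines. On the polydisc shrunk by the factor $2/3$, the homogeneous Taylor term of degree $l$ is at most $(2/3)^le^{O(\Lambda)}$. On the same set, $\Psi$ is $e^{O(\Lambda)}$-Lipschitz in the norm $\max_i|z_i|/r_i$. Truncate the series at degree $\lceil\Lambda^2\rceil$ and substitute the approximating polynomials.

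(c) Suppose at most $L$ intervals are joined. By (a), we may assume that their matrices $F$ oscillate by at most $1/(4L)$. Perturb their entries by complex numbers of modulus less than $1/(2L)$. Each entry of the matrix product is multiplied by a convex combination of numbers $e^z$ with $|z|<1/2$, and such a combination lies within $0.65$ of $1$. Thus the matrix $F$ of the product is holomorphic and $O(\Lambda)$ on this polydisc, and (b) applies. □

We also need the following estimate, whose proof is in Appendix A.

**Lemma 7.** *Let $P_i,P_i'$, $i\le n\le e^\Lambda$, be $M\times M$ stochastic matrices with entries at least $e^{-O(\Lambda)}$. Suppose that $P_i'=(1+O(\eta))P_i$ entrywise, where $\eta\le\Lambda^{-M-1}$. Then, entrywise,*
$$P_1'\cdots P_n'=(1+O(\eta\Lambda^M))\,P_1\cdots P_n .$$

### 3.2 A clock for the loss of rank

For a positive matrix $Z$ and $r\le M$, define
$$\tau_r(Z)=\max_{|R|=|S|=r}\frac{|\det Z[R,S]|}{\operatorname{per}Z[R,S]}\in[0,1],$$
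where per denotes the permanent. Put $\tau_{M+1}=0$. For $r=2$ this is a form of Birkhoff's contraction coefficient [4]. The quantity $\tau_r$ is invariant under positive diagonal scalings. It is also submultiplicative, by the Cauchy–Binet formula and the inequality
$$\operatorname{per}(XY)[R,S]\ge\sum_U\operatorname{per}X[R,U]\operatorname{per}Y[U,S].$$

Call $I$ *$r$-thin* for $\theta$ if $\tau_r(Z_I(\theta))\le1/2$. An interval containing an $r$-thin interval is $r$-thin. The next lemma is the only place where the law of the data enters the proof of Theorem 5.

**Lemma 8.** *With probability at least $1-e^{-\Lambda}$, there is a list of moderately many partitions of $(0,n]$ into intervals, called blocks, with the following property. For every $\theta$ and $2\le r\le M$, some partition in the list satisfies:*

*(a) every block except the last is $r$-thin for $\theta$;*

*(b) no block contains more than $O(\Lambda^2)$ disjoint intervals that are $r$-thin for $\theta$.*

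*Proof.* Fix $\theta$ and $r$. Start the true chain at state $j$, and let $\zeta$ be the first time at which $(0,\zeta]$ is thin. Let $N_j$ count the visits to $j$ at times $0\le t<\zeta$. Let $a_j$ be the largest integer in $[1,n+1]$ with $\mathbb P_j(N_j\ge a_j)\ge1/2$, and let $\hat a_j$ be the power of two in $[a_j,2a_j)$.

Give step $t$ the weight $1/\hat a_{K_{t-1}}$. Put $\lambda=\lceil\Lambda^2\rceil$ and $L=M(\lambda+1)$. Cut $(0,n]$ greedily into blocks of weight in $[L,L+1)$, with a possibly lighter last block. Given the hidden path, this partition depends only on $(\hat a_j)_j$, which has $O(\Lambda)^M$ possible values.

For (a), a block of weight at least $L$ contains more than $\lambda a_j$ visits to some state $j$, and then $a_j\le n$. If the block is not thin, the event $\{N_j>a_j\}$ occurs afresh from each of the visits numbered $1,a_j+1,\dots,(\lambda-1)a_j+1$. Each such event has probability less than $1/2$ and is decided at the start of the next trial. By the strong Markov property, this has probability at most $2^{-\lambda}$ for a given first visit.

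For (b), start at any time and form consecutive shortest thin intervals. Conditionally on the past, each of them either never ends or has weight greater than $1/2$, with probability at least $1/2$. By Hoeffding's inequality, the probability that the first $16(L+1)$ of them all end and have total weight less than $L+1$ is at most $e^{-L}$. This greedy construction maximizes the number of disjoint thin intervals.

A union bound over the $e^{O(\Lambda)}$ choices of $\theta$, $r$, $j$ and the starting time completes the proof. □

### 3.3 Induction on the rank

On the event of Lemma 8, split $\Theta$ into moderately many classes so that the members of a class share the same partitions $\Pi_2,\dots,\Pi_M$. Let $\Pi_{M+1}$ be the partition into single steps.

**Proposition 9.** *On each class, and for each $r=M+1,M,\dots,2$, the intervals contained in a block of $\Pi_r$ form a tame family.*

*Proof.* For $r=M+1$ the functions $F_I$ are affine. We assume the statement for $r+1$ and prove it for $r$. Put $\eta=\Lambda^{-M-1}$.

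*Units and runs.* Group the blocks of $\Pi_{r+1}$ other than the last into *units* of $\lceil\Lambda^2\rceil$ consecutive blocks, leaving a remainder at the end. The matrix of each unit has negligible $\tau_{r+1}$. By Lemma 6, subintervals of units and of the remainder are tame. After refining, we may work on a cell on which the matrices $F$ of all units are nearly polynomial and oscillate by at most $\eta$.

A *run* is a sequence of consecutive units inside one block of $\Pi_r$. By Lemma 6(c), it suffices to prove that runs are tame. A greedy splitting and Lemma 8(b) give the following fact:

(∗) For every $\theta$ in the cell, every run splits into moderately many single units and runs that are not $r$-thin for $\theta$.

*Normalization.* Consider a run with boundaries $a,\dots,b$ and unit matrices $X_{a+1}(\theta),\dots,X_b(\theta)$. To *normalize it at $\theta_0$*, put $h_i=X_{i+1}(\theta_0)\cdots X_b(\theta_0)\mathbf 1$, with $h_b=\mathbf 1$. Replace $X_i(\theta)$ by $\operatorname{diag}(h_{i-1})^{-1}X_i(\theta)\operatorname{diag}(h_i)$, multiplied by the scalar that makes its $(1,1)$ entry independent of $\theta$ and leaves it unchanged at $\theta_0$.

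The matrices $X_i(\theta_0)$ are now stochastic, and $X_i(\theta)=e^{O(\eta)}X_i(\theta_0)$ entrywise. Each $F_I$ changes only by a constant. We normalize at most twice, so the entries of any product $Z$ of consecutive units stay within a factor $e^{O(\Lambda)}$ of each other. Writing $\|Z\|$ for the largest entry, we obtain
$$\max_{|R|=|S|=r}|\det Z[R,S]|=e^{O(\Lambda)}\,\tau_r(Z)\,\|Z\|^r, \tag{4}$$
where the exponent $O(\Lambda)$ may have either sign.

*Markers.* Choose at each boundary $i$ a tuple $S_i=(k_i^1,\dots,k_i^r)$ of distinct states, called markers. Put
$$G_i=X_i[S_{i-1},S_i],\qquad H_i=(X_iX_{i+1})[S_{i-1},S_{i+1}].$$
Call a normalized run *$\epsilon$-separated* if two conditions hold at the reference parameter. First, the diagonal entries of all $G_i$ are at least a positive constant. Second, the off-diagonal entries of all $G_i$ and $H_i$ have total sum $O(\epsilon)$. We always take $\epsilon\geq\eta$ small enough relative to these constants.

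In such a run, let $e_i$ be $e^{-2\Lambda}$ plus the sum, at the reference parameter, of the off-diagonal entries of $G_l$ and $H_l$ with $|l-i|\le1$. Then $\sum_ie_i=O(\epsilon)$. For every $\theta$ in the cell,
$$Y_i:=H_iG_{i+1}^{-1}=D_i+E_i,\qquad D_i=\operatorname{diag}\Big(\frac{H_i(u,u)}{G_{i+1}(u,u)}\Big)_{u\le r},\qquad\|E_i\|=O(e_i). \tag{5}$$
The entries $D_i(u)$ are bounded above and below by positive constants.

We use the skeleton approximation [8],
$$\widetilde X_i=X_i[\cdot,S_i]\,G_i^{-1}X_i[S_{i-1},\cdot].$$
Each entry of $X_i-\widetilde X_i$ is either zero or, up to sign, an $(r+1)$-minor of $X_i$ divided by $\det G_i$. Hence it is negligible. Since the entries of $X_i$ are at least $e^{-O(\Lambda)}$, the relative errors are negligible too, and they remain so in products. Thus, for any sub-run $(a,b]$ and with negligible relative error in every entry,
$$X_{a+1}\cdots X_b\approx X_{a+1}[\cdot,S_{a+1}]\,G_{a+1}^{-1}\;Y_{a+1}\cdots Y_{b-1}\;X_b[S_{b-1},\cdot]. \tag{6}$$

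**Step 1: finding markers.** Fix $\theta_0$ in the cell and a small constant $\epsilon$. Apply (∗) at $\theta_0$ to the maximal runs, and normalize each resulting non-thin run at $\theta_0$. In this step all matrices are evaluated at $\theta_0$.

For a stochastic matrix $Z$, let $v(Z)=\max_R\sum_S|\det Z[R,S]|$, where $|R|=|S|=r$. This quantity is at most $1$ and is submultiplicative. By (4), it is at least $e^{-O(\Lambda)}$ on a non-thin run. The run therefore splits into $O(\Lambda/\epsilon)$ single units and sub-runs with $v\ge1-\epsilon$. Call the latter *stretches*.

On a stretch, start $r$ independent Markov chains with transition matrices $X_i$ from the states of a maximizing set $R$. Expand the minors by Cauchy–Binet and bound each determinant by the permanent. This shows that, with probability at least $1-\epsilon$, the chains are in distinct states at every boundary.

Let $\mu_i^u$ be the law of chain $u$ at boundary $i$, and let $k_i^u$ be a mode of this law. Then $\mu_i^u(k_i^u)\ge1/M$, and $\mu_i^u(k_i^{u'})\le M\epsilon$ for $u\neq u'$. In particular, the markers are distinct.

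Fix $u\ne u'$. With probability at least $M^{-2}-\epsilon$, no meeting has occurred up to boundary $i-1$, chain $u$ is at $k_{i-1}^u$ there, and chain $u'$ is at $k_i^{u'}$ at boundary $i$. The next move of chain $u$ is conditionally governed by $X_i$. Hence the first meeting occurs at boundary $i$ with probability at least $(M^{-2}-\epsilon)G_i(u,u')$. Likewise, it occurs at $i$ or $i+1$ with probability at least $(M^{-2}-\epsilon)H_i(u,u')$. Summing over $i$ shows that the off-diagonal entries total $O(\epsilon)$.

For the diagonal entries, let $x=X_i(k_{i-1}^u,\cdot)$, so that $x\le M\mu_i^u$. The rows $\mu_i^1,\dots,\mu_i^r,x$ are convex combinations of rows of $X_i$, so their $(r+1)$-minors are negligible. The matrix $(\mu_i^l(k_i^{l'}))_{l,l'}$ is within $O(\epsilon)$ of a diagonal matrix with entries at least $1/M$. It follows that $x=\sum_l\gamma_l\mu_i^l$ up to a negligible error, with $\gamma_l=O(\epsilon)$ for $l\ne u$. Summing coordinates gives $\gamma_u=1+O(\epsilon)$, and so $G_i(u,u)\ge1/(2M)$. Every stretch is therefore $\epsilon$-separated.

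**Step 2: bounding the relative growth rates.** For a sub-run $(a,b]$ of a stretch, define
$$\sigma_{a,b}^u(\theta)=\sum_{a<i<b}\log D_i(u).$$
By Lemma 6(b), these functions are nearly polynomial on the cell. We show that their differences are moderate.

Fix $\theta$ and $u$, and suppose that $(a,b]$ is not $r$-thin for $\theta$. Let $Z=X_{a+1}\cdots X_b$. For $a<i<b$, define the probability vector
$$\nu_i^u(j)=\frac{X_i(k_{i-1}^u,j)\,X_{i+1}(j,k_{i+1}^u)}{H_i(u,u)},$$
and let $\nu_a^u,\nu_b^u$ be the point masses at $k_a^u,k_b^u$. The mass $\nu_i^u(k_i^u)$ is at least a positive constant, and $\nu_i^u(k_i^{u'})=O(e_i)$ for $u'\neq u$.

We compare two laws on paths $(j_a,\dots,j_b)$. The first is the product law $\nu^u=\bigotimes_i\nu_i^u$. The second, $\omega^u$, starts at $k_a^u$ and gives each path a probability proportional to $\prod_iX_i(j_{i-1},j_i)$.

Put $W_i(j,k)=X_i(j,k_i^u)X_i(k_{i-1}^u,k)/G_i(u,u)$. The skeleton approximation gives $X_i\ge W_i-O(e_i)$, because the terms belonging to the other markers are nonnegative. Consequently,
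$$\log\frac{W_i(j,k)}{X_i(j,k)}\le\frac{O(\Lambda e_i)}{W_i(j,k)} .$$
Indeed, if the error $O(e_i)$ is at most $W_i(j,k)/2$, use $-\log(1-z)\le2z$. Otherwise, use that the left side is $O(\Lambda)$.

We also have $\nu_{i-1}^u(j)\nu_i^u(k)=O(W_i(j,k))$. Hence the $\nu^u$-expectation of $\sum_i\log(W_i/X_i)$ is at most $O(\Lambda)$. On the support of $\nu^u$, regrouping the factors gives
$$\prod_{a<i\le b}W_i(j_{i-1},j_i)=\nu^u(j_a,\dots,j_b)\,G_b(u,u)\,e^{\sigma^u_{a,b}}.$$
The normalizing constant of $\omega^u$ is at most $M\|Z\|$. The Kullback–Leibler divergence therefore satisfies
$$0\le\mathrm{KL}(\nu^u\|\omega^u)\le\log\|Z\|-\sigma_{a,b}^u+O(\Lambda). \tag{7}$$

On the other hand, (5) and (6) bound every $r$-minor of $Z$ by $O(\exp\sum_u\sigma_{a,b}^u)$, up to a negligible multiple of $\|Z\|^r$. Since the run is not thin, (4) yields
$$\sum_u\sigma_{a,b}^u\ge r\log\|Z\|-O(\Lambda).$$
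Combining this with (7) for all $u$, we obtain
$$\big|\sigma_{a,b}^u-\log\|Z\|\big|=O(\Lambda),\qquad\mathrm{KL}(\nu^u\|\omega^u)=O(\Lambda). \tag{8}$$

Now take any sub-run of a stretch and split it by (∗) at $\theta$. Each junction contributes $O(1)$ to $\sigma^u$. Thus $\sigma_{a,b}^u-\sigma_{a,b}^1$ is moderate throughout the cell. By Lemma 6(a), we refine the cell so that all these differences, for all stretches, oscillate by at most $\eta$.

**Step 3: changing the reference parameter.** Fix one of the new cells and a point $\theta_1$ in it. Split each stretch by (∗) at $\theta_1$. Normalize each non-thin part $(a,b]$ again, now at $\theta_1$, and keep the markers. In this step all matrices are evaluated at $\theta_1$.

The laws $\nu^u$ are unchanged, and $\omega^u$ is the Markov chain with the new stochastic matrices $X_i$. By (8) and the chain rule,
$$\sum_i\chi_i=O(\Lambda),\qquad\text{where}\quad\chi_i=\sum_u\sum_j\nu_{i-1}^u(j)\,\mathrm{KL}\big(\nu_i^u\,\|\,X_i(j,\cdot)\big).$$
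Since $\nu^u_{i-1}(k_{i-1}^u)$ is bounded below, we have $\mathrm{KL}(\nu_i^u\|X_i(k_{i-1}^u,\cdot))=O(\chi_i)$. The chain rule and data processing then give
$$\mathrm{KL}\big(\nu_{i+1}^u\,\|\,(X_iX_{i+1})(k_{i-1}^u,\cdot)\big)=O(\chi_i+\chi_{i+1}).$$

Recall that $(\sqrt{\nu(k)}-\sqrt{\omega(k)})^2\le\mathrm{KL}(\nu\|\omega)$ for any two laws. It follows that the off-diagonal entries of the new $G_i$ and $H_i$ are $O(e_i+e_{i+1}+\chi_i+\chi_{i+1})$. It also follows that the diagonal of $G_i$ is bounded below whenever $\chi_i$ is less than a small constant. Removing $O(\Lambda/\eta)$ single units therefore leaves $\eta$-separated runs.

From now on, the notation in (5) refers to these runs, so $\sum_ie_i=O(\eta)$. The new normalization changes $\sigma_{a,b}^u-\sigma_{a,b}^1$ only by a constant, so its oscillation is still at most $\eta$.

**Step 4: approximation on an $\eta$-separated run.** At $\theta_1$, the vector $Y_i\mathbf 1=X_i[S_{i-1},\cdot]\widetilde X_{i+1}\mathbf 1$ equals $\mathbf 1$ up to a negligible error. Hence $D_i(u)=1+O(e_i)$ at $\theta_1$. On the whole cell we then have $D_i(u)=1+O(\eta)$ and $\sigma_{a,b}^u-\sigma_{a,b}^1=O(\eta)$.

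Fix a sub-run $(a,b]$. For $a<i<b$, divide $X_i(\theta)$ by the scalar $D_i(1)$. This does not affect $F$, and it replaces $D_i$ by $D_i/D_i(1)$. Put $B_i=D_{a+1}\cdots D_i$, with $B_a=I$. The numbers $\log B_i(u)$ are differences of the kind controlled in Step 2, so they are nearly polynomial and $O(\eta)$. Therefore, for $a<l\le b$,
$$Y_l\cdots Y_{b-1}=B_{l-1}^{-1}\prod_{i=l}^{b-1}\big(I+B_{i-1}E_iB_i^{-1}\big)\,B_{b-1}=I+O(\eta). \tag{9}$$

Let $h_i=X_{i+1}(\theta)\cdots X_b(\theta)\mathbf 1$. In (6), the two outer factors are within $O(\eta)$ of their values at $\theta_1$. At $\theta_1$ they map $\mathbf 1$ to $\mathbf 1+O(\eta)$. Thus (9) gives $h_i=\mathbf 1+O(\eta)$. The stochastic matrices $\operatorname{diag}(h_{i-1})^{-1}X_i(\theta)\operatorname{diag}(h_i)$ are consequently $(1+O(\eta))X_i(\theta_1)$ entrywise. By Lemma 7, the product $Z=X_{a+1}\cdots X_b$ satisfies
$$\Big|\frac{Z(\theta)(j,k)}{Z(\theta_1)(j,k)}-1\Big|\le\frac14\qquad\text{for all }j,k. \tag{10}$$

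Finally, substitute (9) into (6). Regard the entries of the matrices $F$ of the units, and the numbers $\log B_i(u)$, as independent complex variables. Let them range over discs of a small constant radius around their values at $\theta_1$. On this polydisc, the diagonals of $G_i$ and $H_i$ stay away from zero, and their off-diagonal entries remain $O(e_i)$. So $E_i=O(e_i)$ persists, and the expression is holomorphic and bounded.

By Lemma 6(b), the entries of $Z(\theta)$ are nearly polynomial. The ratios in (10) are nearly polynomial as well, because their denominators are at least $e^{-O(\Lambda)}$. By (10) and Lemma 6(b), so are the logarithms of these ratios. Hence $F$ is nearly polynomial for every sub-run of an $\eta$-separated run.

Every run is a concatenation of moderately many such sub-runs and single units. Lemma 6(c) completes the induction. □

### 3.4 Proof of Theorem 5

The case $M=1$ follows directly from Lemma 6, so let $M\ge2$ and fix a class. Given $t\geq1$, let $I$ consist of the part of the current block of $\Pi_2$ up to time $t$ and the $\lceil\Lambda^2\rceil$ preceding blocks. If there are fewer preceding blocks, let $I=(0,t]$. These intervals are tame by Proposition 9 and Lemma 6(c).

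Either $I=(0,t]$, or $\tau_2(Z_I)$ is negligible and the rows of $Z_I$ are proportional up to a negligible relative error. In both cases, $\rho_t^\theta$ equals $\pi_\theta Z_I/(\pi_\theta Z_I\mathbf 1)$ up to a negligible error. For $t=0$ we take $Z_I$ to be the identity and omit $F_I$.

Refine the cells so that the entries of $F_I$, $\log\pi_\theta$ and $\log A_\theta(y)$ oscillate by at most $1/10$. Lemma 6(b) shows that $\rho_t^\theta(k)$ and $\rho_t^\theta A_\theta(y)\mathbf 1$ are nearly polynomial on each cell. Take $\mathcal E$ to be the space of functions that are polynomials of the resulting moderate degree on each of the moderately many cells. □

## 4 Assessing out-of-sample performance in a rolling horizon scheme

We return to the class $\Theta$ of Assumption 1.

### 4.1 Likelihood estimates

There is a bounded integrable function $\psi$ such that $q_k\le\psi$ for every emission density, and
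$$\max_j\sum_k|A_\theta(y)-A_{\theta'}(y)|_{jk}\le\|\theta-\theta'\|\,\psi(y).$$
In case (G) we take $\psi(y)=Ce^{-|y|^2/C}$, and in case (F) we take a constant. In particular, $w_t(b)\le\int\psi$.

The integral in (1) is Shtarkov's integral [18]. To bound it, take a $1/(t+1)$-net of $\Theta$ with $O((t+1)^d)$ points. At each net point, add $1/(t+1)$ to the entries of $\pi$, and add $\psi(y)/(t+1)$ to those of $A(y)$. The resulting product dominates the likelihoods of all neighboring models. Its integral is at most $(1+M)\exp(M\int\psi)$. Summing over the net proves (1).

Next, let $\ell_t^\theta=\pi A_\theta(\xi_1)\cdots A_\theta(\xi_t)$. Changing one factor at a time gives $\|\ell_t^\theta-\ell_t^{\theta'}\|_1\le\|\theta-\theta'\|\,\Xi_t$, where
$$\Xi_t=M\hat p_t(\xi_{[t]})+\sum_{s=1}^t\hat p_{s-1}(\xi_{[s-1]})\,\psi(\xi_s)\,\hat p_{t-s}(\xi_{s+1},\dots,\xi_t).$$
By (1), the integral of $\Xi_t$ is at most $C(t+1)^{2d+1}$. Markov's inequality shows that, with probability at least $1-1/n$,
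$$\Xi_t\le n^{C_1}p_*(\xi_{[t]})\qquad\text{for all }t\le n, \tag{11}$$
for a constant $C_1$.

### 4.2 Proof of Theorem 4

*Reduction to a finite family.* Put $\varepsilon=e^{-b}n^{-C_1-1}/2$. Choose an $\varepsilon$-net $\bar\Theta$ of $\Theta$ with at most $(C/\varepsilon)^d$ points. We may require all initial and transition probabilities in the net, and all emission probabilities in case (F), to be at least $\varepsilon/C$.

Suppose (11) holds. Let $\theta\in\mathcal D_t(b)$, and let $\bar\theta$ be a nearest net point. Then $\|\ell_t^\theta-\ell_t^{\bar\theta}\|_1\le p_\theta(\xi_{[t]})/(2n)$. Hence $\bar\theta\in\mathcal D_t(b+1)$, and
$$|p_\theta(y|\xi_{[t]})-p_{\bar\theta}(y|\xi_{[t]})|\le2\psi(y)/n. \tag{12}$$

Let $\mathcal Y_0=\mathcal Y$ in case (F), and $\mathcal Y_0=\{|y|^2\le C\log n\}$ in case (G), with $\int_{\mathcal Y\setminus\mathcal Y_0}\psi\le n^{-2}$. All of $\xi_1,\dots,\xi_n$ lie in $\mathcal Y_0$ with probability at least $1-1/n$.

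Use as coordinates on $\bar\Theta$ the logarithms of the probabilities and, in case (G), the coefficients of the quadratic polynomials $\log q_k$. Redefine $A_\theta(y)$ as the all-ones matrix outside $\mathcal Y_0$. Theorem 5 then applies with $\Lambda=C(b+\log n)$, for a large enough $C$.

Add the constant functions to $\mathcal E$, and let $R\le\Lambda^c+1$ be its dimension. Choose $\theta_1,\dots,\theta_R\in\bar\Theta$ to maximize the absolute determinant of the evaluations of a basis of $\mathcal E$. By Cramer's rule, there are vectors $a(\theta)\in[-1,1]^R$ such that $e(\theta)=\sum_ia_i(\theta)e(\theta_i)$ for all $e\in\mathcal E$. Define
$$z_t(\theta,y)=p_\theta(y|\xi_{[t]})-p_*(y|\xi_{[t]}),\qquad v_t(y)=(z_t(\theta_i,y))_{i\le R}.$$
For $\theta\in\bar\Theta$, $y\in\mathcal Y_0$ and $t\le n$, we obtain
$$|z_t(\theta,y)-a(\theta)^\top v_t(y)|\le(R+1)e^{-\Lambda}\le1/n. \tag{13}$$

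*Errors in the past.* For $\theta\in\bar\Theta$, let $\mathsf h_s^2=\int\big(\sqrt{p_\theta(y|\xi_{[s]})}-\sqrt{p_*(y|\xi_{[s]})}\big)^2dy$. The process
$$\big(p_\theta(\xi_{[t]})/p_*(\xi_{[t]})\big)^{1/2}\exp\Big(\tfrac12\sum_{s<t}\mathsf h_s^2\Big)$$
is a nonnegative supermartingale starting at $1$. With probability at least $1-1/n$, it stays below $n|\bar\Theta|$ for all $t$ and all $\theta\in\bar\Theta$. Since the densities are bounded, on this event
$$\sum_{s<t}\int z_s(\theta,y)^2dy=O(\Lambda)\qquad\text{for all }\theta\in\bar\Theta\cap\mathcal D_t(b+1). \tag{14}$$

*Errors at the next date.* Put $\Gamma_t=\int_{\mathcal Y_0}v_tv_t^\top dy$ and $V_t=I+\sum_{s<t}\Gamma_s$. The measure of $\mathcal Y_0$ is at most $\Lambda^{O(1)}$. By (13) and (14), every $\theta$ in (14) satisfies $a(\theta)^\top V_ta(\theta)\le\Lambda^{O(1)}$. Hence, for all such $\theta$ and all $y\in\mathcal Y_0$,
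$$|z_t(\theta,y)|\le\Lambda^{O(1)}\big(v_t(y)^\top V_t^{-1}v_t(y)\big)^{1/2}+1/n.$$
Integrate this inequality, and use (12) and the bound outside $\mathcal Y_0$. With $\gamma_t=\operatorname{tr}(V_t^{-1}\Gamma_t)$, we get
$$w_t(b)^2\le\Lambda^{O(1)}(\gamma_t+n^{-2}).$$
Now $\gamma_t\le\operatorname{tr}\Gamma_t\le CR$, and $\det V_{t+1}\ge(1+\gamma_t)\det V_t$. Therefore
$$\sum_{t<n}\gamma_t\le(1+CR)\log\det V_n\le(1+CR)R\log(1+Cn).$$
This proves $\sum_{t<n}w_t(b)^2\le\Lambda^{O(1)}$ outside an event of probability at most $4/n$. Since $w_t$ is bounded, the first assertion follows.

*Stationary data.* Write $\xi_{(s,n]}$ for the suffix of the data after time $s$. By (1) and Markov's inequality, with probability at least $1-2/n$ we have, for all $s<n$,
$$\hat p_s(\xi_{[s]})\le n^Cp_*(\xi_{[s]}),\qquad p_*(\xi_{(s,n]})\le n^2p_*(\xi_{(s,n]}\,|\,\xi_{[s]}).$$
Take $\theta\in\mathcal D_n(b)$ and replace its initial law by $\rho_s^\theta$. This gives a model in $\Theta$ which, from the suffix alone, makes the same prediction at time $n$. Its likelihood on the suffix is at least $e^{-b'}p_*(\xi_{(s,n]})$, where $b'=b+(C+2)\log n$.

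The same construction applies to $\theta^*$. By the triangle inequality, $w_n(b)$ is at most twice the width $w_{n-s}(b')$ computed from the suffix. Square, take expectations using stationarity, and average over $s<n$. The first assertion now gives the second. □

### 4.3 Proof of Theorem 3

By (1) and Markov's inequality, $\mathbb P(\theta^*\notin\mathcal C_t)\le\delta/(t+2)^2$. Thus, with probability at least $1-\delta$, we have $\theta^*\in\mathcal C_t$ for all $t$. On this event every $\mathcal P_{t,s}$ contains the true predictive law. The plan therefore satisfies the true constraints, which gives $J_t\le Q_t^*$. Backward induction in (3) gives $Q_t\le J_t$. This proves (i).

For (ii) and (iii), fix $t$ and $b\ge\beta_t+1$, and abbreviate $w_s=w_s(b)$. Note that $\mathcal C_t\subset\mathcal D_t(\beta_t)$ always holds. We first show that the models in $\mathcal C_t$ usually remain in $\mathcal D_s(b)$ during the plan. Define
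$$r_s=\sup_{\theta\in\mathcal D_s(b)}\Big(1-\frac{p_\theta(\xi_{s+1}|\xi_{[s]})}{p_*(\xi_{s+1}|\xi_{[s]})}\Big)_+ ,$$
so that $\mathbb E[r_s\,|\,\xi_{[s]}]\le w_s$. Let $\zeta$ be the first $s>t$ with $r_t+\dots+r_{s-1}>1/2$. Since $\prod(1-r_i)\ge1-\sum r_i$, induction gives $\mathcal C_t\subset\mathcal D_s(b)$ for $t\le s<\zeta$. Moreover,
$$\mathbb P(\zeta<t+T)\le2\sum_{s=t}^{t+T-1}\mathbb E\,w_s. \tag{15}$$

Let $\Delta_s=\sup_{x_{s-1}}(Q_{t,s}^*-Q_{t,s})_+$, which is at most $2T$. Suppose $s<\zeta$, so that every $p\in\mathcal P_{t,s}$ is within $w_s$ of the true predictive law in $L^1$. For $|W|\le1$, the maximum defining $\phi_p[W]$ is attained in $[-1,1]$. Hence $|\phi_p[W]-\phi_{p_*}[W]|\le w_s/\alpha$.

Let $x^*$ be an optimal decision in $Q^*_{t,s}$, and set
$$x=(1-\lambda)x^*+\lambda x^\circ,\qquad\lambda=\min\{1,w_s/(\alpha\kappa)\}.$$
By concavity and monotonicity,
$$\phi_p[g_s(x,\xi_{s+1})]\ge-(1-\lambda)w_s/\alpha+\lambda\kappa\ge0,$$
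so $x$ is feasible in (3).

The objective defining $Q_{t,s}^*$ is concave and bounded by $T$ in absolute value. Replacing $x^*$ by $x$ therefore costs at most $2T\lambda$. Replacing the true expectation by the worst one costs at most $Tw_s$. Consequently,
$$\Delta_s\le\frac{3T}{\alpha\kappa}\,w_s+\mathbb E[\Delta_{s+1}\,|\,\xi_{[s]}]\qquad\text{on }\{s<\zeta\}.$$
Iterating up to $\min\{\zeta,t+T\}$ and using (15), we obtain
$$\mathbb E\,\mathrm{Gap}_t\le\frac{7T}{\alpha\kappa}\sum_{s=t}^{t+T-1}\mathbb E\,w_s .$$

For (ii), take $b=\beta_N+1$, sum over $t$, and apply the Cauchy–Schwarz inequality and Theorem 4 with $n=N+T$. For (iii), take $b=\beta_t+1$ and use the stationary bound in Theorem 4, together with the trivial bound on $w_1$.

For the total variation balls described after Theorem 3, every member is within $3w_s$ of the true law when $s<\zeta$. The same proof applies with a larger constant. □

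## 5 Case study: the price of certification for binary data

The limits of certification already appear in a problem with no decisions. Take $\mathcal Y=\{0,1\}$, $T=2$, $f_s=\xi_s$ and $g_s=1$. Then $Q_t^*=\xi_t+p_*(1|\xi_{[t]})$. After subtracting $\xi_t$, a certificate is a lower bound on the probability that the next observation equals $1$.

**Proposition 10.** *Let $\delta\le1/8$. Suppose the statistics $L_t=L_t(\xi_{[t]})$ satisfy*
$$\mathbb P_\theta\big(L_t\le p_\theta(1|\xi_{[t]})\ \text{for all }t\big)\ge1-\delta$$
*for every binary HMM $\theta$ with $M$ states. Let $U_N=\mathbb E\sum_{t=1}^N(1/2-L_t)_+$ when the data are independent fair bits. Then:*

*(a) $U_N\ge\sqrt N/8$ for all $M$ and $N$;*

*(b) if $M=l+2$ and $N=l2^l$ with $l\ge1$, then $U_N\ge N/(4l)$.*

*Proof.* (a) Consider independent bits with mean $1/2-1/(4\sqrt N)$. Over $N$ observations, the divergence of the fair law from this one is at most $1/4$. By Pinsker's inequality, their total variation distance is less than $3/8$. So, under the fair law, with probability at least $1/2$ we have $L_t\le1/2-1/(4\sqrt N)$ for all $t\le N$.

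(b) For a word $\mathsf w\in\{0,1\}^l$, let $\zeta_{\mathsf w}$ be the first time at which the last $l$ observations spell $\mathsf w$. Consider the process that emits fair bits until $\zeta_{\mathsf w}$ and zeros afterwards.

This process is an HMM with $l+2$ states. Until $\zeta_{\mathsf w}$, its state is the length of the longest prefix of $\mathsf w$ that is a suffix of the data, and this length determines the last bit. One further absorbing state emits zeros.

The process agrees in law with fair bits up to $\zeta_{\mathsf w}$, and at that time its probability of emitting $1$ is zero. Under the fair law, we therefore have
$$\mathbb P(\zeta_{\mathsf w}\le N,\ L_{\zeta_{\mathsf w}}\le0)\ge1-(1-2^{-l})^{2^l}-\delta\ge1/2 .$$
Different words have different times $\zeta_{\mathsf w}$. Summing over the $2^l$ words gives $U_N\ge2^l/4$. □

Part (a) shows that the power of $N$ in Theorem 3 is optimal. Part (b) rules out any bound of the form $\mathrm{poly}(M,\log N)\,N^{1-a}$ with $a>0$. By contrast, the minimax prediction risk for stationary binary data is $O(M^2\log n/n)$ [9]. Thus polynomially many observations in $M$ suffice to predict well, while exponentially many are needed before certificates valid at all dates become this accurate.

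## 6 Conclusions

For hidden Markov data with a bounded number of states and correctly specified finite or bounded Gaussian emissions, a likelihood radius fixed in advance certifies the value and the risk constraints of a bounded convex dynamic model at every date. When a safe decision is available, the cost of the certificate has the parametric order up to logarithms. No mixing, identifiability or separation is needed, because the filters of the whole model class have polylogarithmic approximate dimension along the observed path.

Three questions remain. First, we have not optimized the exponent $c$, and the constants are too large to guide numerical practice. Second, model (3) depends on the observed history, and we have not given a decomposition algorithm for it. Third, Theorem 5 allows the fitted family to be misspecified but Theorem 3 does not. Extending the certificate to a stated level of misspecification would cover the other source of error considered in [19].

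## A Sensitivity of products of stochastic matrices

We prove Lemma 7 by adapting the width reduction argument of [5, 21]; see [15] for background on random restrictions.

Let $P_1,\dots,P_n$ be $M\times M$ stochastic matrices. Let $\dot P_i$ have zero row sums and satisfy $|\dot P_i|\le P_i$ entrywise. Put
$$Z=P_1\cdots P_n,\qquad\dot Z=\sum_iP_1\cdots P_{i-1}\dot P_iP_{i+1}\cdots P_n .$$
We claim that, for every $\lambda\ge1$ and entrywise,
$$|\dot Z|\le C_M\lambda^M\,(Z+n^2e^{-\lambda}). \tag{16}$$

We use induction on $M$. For $M=1$, all $\dot P_i$ vanish. For the inductive step, we replace the pairs $(P_i,\dot P_i)$ by independent random pairs with the same means. By multilinearity, this preserves the means of $Z$ and $\dot Z$.

*First randomization.* Suppose that some permutation matrix $\Pi$, with permutation $\varsigma$, satisfies $e:=\max_j(1-P_i(j,\varsigma(j)))<1/2$. If $e=0$, then $\dot P_i=0$. Otherwise, use the pair $(\Pi,0)$ with probability $1-2e$, and the pair
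$$\Big(\frac{P_i-(1-2e)\Pi}{2e},\ \frac{\dot P_i}{2e}\Big)$$
with probability $2e$.

The latter pair still satisfies the hypotheses, because $|\dot P_i(j,\varsigma(j))|\le e\le P_i(j,\varsigma(j))-(1-2e)$. Its first matrix differs from every permutation matrix by at least $1/2$ in some entry. Permutation factors can be absorbed into neighboring factors. Since the right side of (16) is affine in $Z$, it suffices to prove (16) when every $P_i$ is this far from all permutation matrices.

*Second randomization.* Draw a random map $f_i$ on the states by choosing the values $f_i(j)$ independently with laws $P_i(j,\cdot)$. Such a map is almost surely injective only if $P_i$ is a permutation matrix. By compactness, $f_i$ is therefore non-injective with probability at least some $c_M>0$.

With probability $1/2$ use the pair $(f_i,0)$, where $f_i$ is viewed as a $0$–$1$ stochastic matrix. Otherwise use $(P_i,2\dot P_i)$. Put $L=\lceil2\lambda/c_M\rceil$. Outside an event of probability $ne^{-\lambda}$, every $L$ consecutive factors include a non-injective map. On the exceptional event we use the bound $|\dot Z|\le2n$.

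On its complement, cut the product after each non-injective map. Each resulting group has at most $L$ factors, so its derivative is bounded entrywise by $2L$ times its matrix. At every cut, the chain lies in a set of $M-1$ states. The interior groups therefore restrict to stochastic matrices of order $M-1$, and the induction hypothesis applies to their product. Adding the contributions of the first and last groups gives
$$|\dot Z|\le4LZ+2LC_{M-1}\lambda^{M-1}\big(Z+Mn^2e^{-\lambda}\big).$$
Taking expectations proves (16).

To deduce Lemma 7, interpolate linearly between $P_i$ and $P_i'$. Along the interpolation, the derivative of each factor is entrywise $O(\eta)$ times that factor, and the entries of the product are at least $e^{-O(\Lambda)}$. Apply (16) with $\lambda$ a sufficiently large multiple of $\Lambda$. The logarithm of each entry of the product then has derivative $O(\eta\Lambda^M)$, and integration gives the lemma. □
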